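# Minimizing a convex ordered weighted sum in O(n log n) expected time, in the plane or with polynomial-length data in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of an ordered weighted sum of $n$ convex piecewise linear functions over a polytope in $\mathbb R^d$ defined by $p$ inequalities. The weights are nonnegative and nonincreasing, and each function has a bounded number of pieces. We give a Las Vegas algorithm that uses $O((n+p)\log n)$ expected arithmetic operations in two settings: arbitrary real data when $d\le 2$, and rational data of bit length polynomial in $n$ when $d$ is any fixed dimension. In these settings the convex rectilinear ordered median problem is solved in $O(n\log n)$ expected time. This improves the $O(n\log^{2d}n)$ bound of Kalcsics, Nickel, Puerto and Tamir [Oper. Res. Lett. 30 (2002) 149–158], and it matches a lower bound for computing the optimal value by algebraic computation trees.

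*Keywords:* Algorithms; Computational geometry; Location; Ordered median; Ordered weighted average; Rank regression

## 1. Introduction

An ordered weighted sum of $n$ functions is formed by sorting their values and multiplying the $k$th largest by a weight $\lambda_k$ [21]. We consider its minimization in a fixed dimension $d$, in the convex case $\lambda_1\ge\dots\ge\lambda_n\ge0$. The model contains the center, median, centdian and $k$-centrum problems of location theory, as well as rank regression [14]. Ogryczak and Tamir [19] obtained linear time when the functions are linear, or are rectilinear distances, and the weights take a constant number of values. For general weights the best published bound known to us is the $O(n\log^{2d}n)$ bound of Kalcsics et al. [15] for rectilinear distances, which rests on the parametric search of Cohen and Megiddo [10]. The possibility of improving it was raised in [19] and left open. The ellipsoid method [6] also applies, but its number of iterations grows with the bit length of the data.

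We obtain $O(n\log n)$ expected operations when there are $O(n)$ constraints. This holds for real data if $d\le2$, and for rational data of polynomial bit length in every fixed dimension. In these settings minimizing the objective costs, up to a constant factor, no more than evaluating it once.

The algorithm makes $O(\log n)$ separation queries, but it cannot afford to sort for each of them. A query therefore sorts for only $O(n)$ steps, starting from a guess of the order at the optimum. Its answer may cut off the optimum, and this cannot be detected at the time. We show that whenever it happens, the partial sort improves the guess by $\Omega(n)$ bits, out of $O(n\log n)$. The search can then be arranged to tolerate the wrong answers.

Several ingredients have precedents. Approximate sorting saves a logarithmic factor in slope selection [11], and sampling of inversions was used for the same problem in [16]. Sorting from predicted positions is studied in [2]. Our reweighting follows Clarkson [9] and the literature on searching with errors [20]; see also [1], where weighted majority is used to learn a ranking. We also use Megiddo's multidimensional search [18] and the normalization of Barthe [3] and Forster [12].

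Section 2 states the result and develops the separation procedure. Section 3 presents the search. The last section gives applications and lower bounds.

## 2. A separation procedure based on partial sorting

For $u\in\mathbb R^n$ let $\theta_1(u)\ge\dots\ge\theta_n(u)$ be its sorted components. Put $\Theta_k(u)=\sum_{j\le k}\theta_j(u)$ and $\Lambda(u)=\sum_k\lambda_k\theta_k(u)$, where $\lambda_1\ge\dots\ge\lambda_n\ge0$. Let each of $g_1,\dots,g_n$ be the maximum of at most $c$ affine functions on $\mathbb R^d$, called its *pieces*, and write $g=(g_1,\dots,g_n)$. Let $g_0$ be affine, and let $Q$ be a nonempty bounded polyhedron given by $p$ inequalities. The problem is

$$f^*=\min_{x\in Q}f(x),\qquad f(x)=g_0(x)+\Lambda(g(x)).$$

We count arithmetic operations $(+,-,\times,/)$ and comparisons at unit cost. We also allow the usual word operations on indices of logarithmic length, including the drawing of a random index. No rounding operation is applied to the data.

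**Theorem 1.** *Fix $d$ and $c$. A Las Vegas algorithm finds an optimal solution and its value in $O((n+p)\log n)$ expected operations in each of the following cases:*

*(a) $d\le2$ and the data are arbitrary real numbers;*

*(b) the data are rational numbers of at most $n^c$ bits each.*

All constants below may depend on $d$ and $c$, and $n$ is assumed large. Linear programs in fixed dimension are solved in linear time [18].

A permutation $\pi$ assigns the *position* $\pi(i)$ to the index $i$. Define $\langle\pi,u\rangle=\sum_i\lambda_{\pi(i)}u_i$ and $E(u,\pi)=\Lambda(u)-\langle\pi,u\rangle$. The decomposition of $\Lambda$ used in [19] gives

$$E(u,\pi)=\sum_{k<n}(\lambda_k-\lambda_{k+1})\Big(\Theta_k(u)-\sum_{\pi(i)\le k}u_i\Big),\tag{1}$$

and every term is nonnegative.

**Lemma 1.** *There is a permutation $\pi^*$ such that $E(g(y),\pi^*)\le(d+1)(f(y)-f^*)$ for all $y\in Q$.*

**Proof.** The function $f$ is the maximum of the affine functions obtained from $g_0+\langle\pi,g\rangle$ by choosing $\pi$ and one piece of each $g_i$. Its minimization is a linear program in $d+1$ variables, so some optimal dual solution has at most $d+1$ nonzero entries. Hence a convex combination $\sum_{s=1}^{d+1}\alpha_s(g_0+\langle\pi_s,g\rangle)$ is at least $f^*$ on $Q$. This says that $\sum_s\alpha_sE(g(y),\pi_s)\le f(y)-f^*$. Take the $\pi_s$ with the largest coefficient. □

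We fix $\pi^*$ from now on. It is used only in the analysis.

### 2.1. Sampling the crossing pairs

An affine function *crosses* a polytope if it takes both a positive and a negative value on it. A piece is *unstable* on a polytope if its difference with some other piece crosses the polytope.

Put $\beta=1/(6d+6)$. Form two random sets of pieces, $R_1$ and $R_2$, by including each piece independently with probability $n^{-\beta}$ and $n^{4\beta-1}$, respectively. Let $H$ consist of the differences of two pieces that both belong to $R_1$, or of which at least one belongs to $R_2$. The set $H$ is not listed explicitly. A polytope is *free* if no member of $H$ crosses it.

**Lemma 2.** *With probability $1-o(1)$, the following hold for all polytopes $F$ with at most $2^d$ vertices.*

*(i) If $F$ is free, at most $n^{1-\beta}$ pieces are unstable on $F$.*

*(ii) After $O(n\log n)$ preprocessing, in $O(n^{1-\beta}\log n)$ time we can decide whether $F$ is free and, if it is not, draw a member of $H$ that crosses it. The distribution is uniform up to a constant factor.*

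**Proof.** (i) Join two pieces when their difference crosses $F$. This graph is determined by the signs of $O(n^2)$ affine functions at the vertices of $F$, so only $n^{O(1)}$ graphs occur. Let $C$ be a large constant. If such a graph has a matching of size $Cn^{2\beta}\log n$, then with probability $1-n^{-C}$ some edge lies inside $R_1$. If it has a vertex of degree $Cn^{1-4\beta}\log n$, then with the same probability some neighbor lies in $R_2$. By the union bound, the graph of a free polytope has neither. It therefore has $O(n^{1-2\beta}\log^2n)$ nonisolated vertices.

(ii) A difference crosses $F$ exactly when the two pieces are strictly inverted between two vertices of $F$. For each pair of vertices, merge sort counts and samples the inversions inside $R_1$ in $O(n^{1-\beta}\log n)$ time.

For a fixed piece of $R_2$, regard the other pieces as points of $\mathbb R^{d+1}$. Those inverted with it in a given direction lie in an intersection of two halfspaces. A partition tree [17], built in $O(n\log n)$ time, returns them as a union of stored subsets in $O(n^{1-1/(d+1)+\beta})=O(n^{1-5\beta})$ time. With high probability $|R_2|=O(n^{4\beta})$. Each crossing member of $H$ is counted $O(1)$ times in all. □

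We assume below that the conclusions of Lemma 2 hold.

### 2.2. Minimizing a sum with few nonlinear terms

The next lemma is multidimensional parametric search [10,18], in a form that also returns a separating halfspace.

**Lemma 3.** *Let $M$ be an affine function plus ordered weighted sums, with nonnegative nonincreasing weights, of disjoint groups of the $g_i$. Suppose that the groups contain $O(n^{1-\beta})$ functions in all. Let $F$ be a polytope with $O(1)$ vertices. In $O(n+p)$ time we can find $\mu=\min_{F\cap Q}M$, a minimizer if $\mu<\infty$, and a halfspace $G$ such that*

$$G\cap F=\emptyset,\qquad G\supseteq\{x\in Q:M(x)<\mu\}.$$

*The halfspace may be open, closed or empty.*

**Proof.** Keep the best value $\mu$ found so far, initially $\infty$, and a list of inequalities. Each is a constraint of $Q$ or has the form $\ell(x)<\mu$, where $\ell\le M$ is affine. Let $R$ be the convex set of points of $F$ that satisfy the list. To *clear* a flat $A$ is to make $R\cap A$ empty. We do this by induction on $\dim A$, stopping as soon as $R\cap A=\emptyset$.

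Suppose that we need the signs of $N$ affine functions on $R\cap A$. Those constant on $A$ need no work. For the others, compute in $O(N)$ time a partition of $A$ into $O(1)$ simplices, the interior of each meeting at most half of their zero sets [7]. Clear the hyperplanes of $A$ that support the facets. Then $R\cap A$ lies in the interior of one simplex, and half of the signs are known. After $O(\log N)$ rounds all are known.

Apply this first to the constraints of $Q$. A constraint found to hold on $R\cap A$ is omitted from the later recursive calls. A constraint found to fail is added to the list, and this clears $A$.

If none fails, evaluate $M$ on $R\cap A$ by selecting the active pieces and running a sorting network of depth $O(\log^2n)$ [4]. The comparisons of each parallel step are resolved as above. We obtain an affine $\ell\le M$ that equals $M$ on $R\cap A$. Minimize $\ell$ over the closure of $R\cap A$, update $\mu$, and add $\ell<\mu$ to the list. This clears $A$.

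The number of unresolved constraints halves in each round, and the list has polylogarithmic length. By induction on the dimension, clearing $\mathbb R^d$ takes $O(p+n^{1-\beta}\log^{O(1)}(n+p))=O(n+p)$ time.

The listed inequalities hold on $\{x\in Q:M(x)<\mu\}$, and at the end they have no common solution in $F$. Thus $\mu$ is the minimum. By Motzkin's transposition theorem, a nonnegative combination of $O(1)$ of them fails at every point of $F$. This combination defines $G$. □

### 2.3. Sorting within a budget

A *query* consists of a free polytope $F$ with vertices $v_1,\dots,v_r$, where $r\le2^d$, and an integer budget $W\ge n$.

Let $w$ be the centroid of the vertices, and let $\ell_i$ be a piece of $g_i$ with $\ell_i(w)=g_i(w)$. Let $\sigma$ sort $g(w)$ in nonincreasing order, with ties broken by index. Two indices can be compared under $\sigma$ in constant time, but $\sigma$ is not computed in full. For an interval $J$ of positions put $S(J)=\sigma^{-1}(J)$.

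*Level* $k$ is the boundary between positions $k$ and $k+1$. The interval $(k_1,k_2]$ has the levels $k_1,k_2$ as its *ends*. Level $k$ is *clean* if

$$\ell_i(v_a)\ge g_j(v_a)\quad\text{for all }a\text{ and all }i,j\text{ with }\sigma(i)\le k<\sigma(j),$$

and *dirty* otherwise. At a clean level these inequalities hold throughout $F$, by convexity. Levels $0$ and $n$ are clean.

There are at most $n^{1-\beta}$ dirty levels. Indeed, if $k$ is dirty, then $\ell_i(v_a)<\ell(v_a)$ for some $i,j,a$ as above and some piece $\ell$ of $g_j$. Put $i'=\sigma^{-1}(k)$. Both $\ell_i-\ell_{i'}$ and $\ell_{i'}-\ell$ are nonnegative at $w$, and one of them is negative at $v_a$. Hence $\ell_{i'}$ is unstable, and Lemma 2 applies. Similarly, at most $n^{1-\beta}$ functions $g_i$ differ from $\ell_i$ on $F$.

Define the *priority* of an interval $J$ at $v_a$ by

$$\rho_a(J)=(\lambda_{\min J}-\lambda_{\max J})\Big(\max_{i\in S(J)}g_i(v_a)-\min_{i\in S(J)}\ell_i(v_a)\Big).$$

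It is nonnegative, monotone under inclusion, and zero for single positions.

*The tree and the fingers.* Put $\eta=\lceil\log_2n\rceil$. For each query draw a new shift $s$ uniformly from $\{0,\dots,2^\eta-1\}$. For $0\le q\le\eta+1$, the *nodes of height $q$* are the nonempty classes of positions $k$ with a common value of $\lfloor(k-1+s)/2^q\rfloor$. They form a tree with $O(n)$ nodes, whose leaves are the positions. A given level $0<k<n$ separates two nodes of height $q\le\eta$ with probability $2^{-q}$.

Between queries we keep a *finger* $(k_i,q_i)$ for each index $i$. It consists of a position and a height, both initially arbitrary, and is our guess of $\pi^*(i)$. Let $b_i$ be the node of height $q_i$ that contains $k_i$, and let $P_i$ be the tree path from $b_i$ to the leaf $\sigma(i)$.

For a node $I$ let $B(I)$ be the set of indices whose $b_i$ is $I$ or a descendant of $I$. The number of paths $P_i$ using the edge from $I$ to its parent is

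$$L(I)=|S(I)\,\triangle\,B(I)|.$$

Arrange the indices by the preorder of the $b_i$, so that every $B(I)$ is a subarray. Build range maximum and minimum structures [5] for the order $\sigma$ and for the keys $g_i(v_a)$ and $\ell_i(v_a)$. This takes $O(n)$ time. Frederickson's algorithm [13] selects the $t$ largest elements of a binary heap in $O(t)$ time, exploring it from the root. With the range structures, it finds the $t$ largest or smallest keys of any subarray in $O(t)$ time.

*Opening a node.* Suppose that we know the first and last elements of $S(I)$ under $\sigma$, and the list $S(I)\triangle B(I)$. To *open* $I$ is to compute the same information, and the priorities, for its children $I'$ and $I''$. A missing child is treated as empty. This can be done in time

$$O(1+L(I)+L(I')+L(I'')).\tag{2}$$

To see this, try $t=1,2,4,\dots$. Let $U$ consist of $S(I)\setminus B(I)$, the indices with $b_i=I$, and the $t$ first and $t$ last elements under $\sigma$ of each of $B(I')$ and $B(I'')$. Every index with $b_i=I$ is counted in (2).

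Guess that $B(I')\setminus U\subseteq S(I')$ and $B(I'')\setminus U\subseteq S(I'')$. The sizes of $S(I')$ and $S(I'')$ are known, so one selection in $U\cap S(I)$ completes the proposed split. The split can be checked using the extreme elements of $B(I')\setminus U$ and $B(I'')\setminus U$. The guess is right once $t\ge\max(L(I'),L(I''))$, because the elements of $B(I')\setminus S(I')$ come first or last in $B(I')$, and likewise for $I''$.

The two new lists are subsets of $U$. The largest key in $S(I')$ belongs to $S(I')\setminus B(I')$ or is among the $L(I')+1$ largest keys of $B(I')$. Smallest keys, and the keys of $I''$, are found in the same way. This proves (2).

*Spending the budget.* For each $a$, list the nodes with positive $\rho_a$ by decreasing priority, breaking ties by decreasing height and then by position. Parents precede their children. Let $T_a$ be the shortest initial segment whose openings take at least $C_1W$ steps, and let $\tau_a$ be the priority of its last node. If there is no such segment, let $T_a$ be the whole list and put $\tau_a=0$. Nodes in $T_a$ have priority at least $\tau_a$, and all other nodes have priority at most $\tau_a$.

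The set $T_a$ is found in $O(W)$ time without forming the list. Replace each node by the chain of elementary steps of its opening. This gives a heap-ordered binary tree in which a new element is reached by executing one step. Select its first $C_1W$ elements by [13], and complete the last opening, which takes $O(n)$ steps.

Let $n_i$ be the number of edges of $P_i$ whose upper end is in $T_a$. By (2), the openings take $O(n+\sum_in_i)$ steps. We choose the constant $C_1$ so that

$$\tau_a>0\quad\Longrightarrow\quad\sum_in_i\ge W.\tag{3}$$

*The answer.* Open all nodes of $\bigcup_aT_a$. The highest unopened nodes partition the positions into *blocks*, whose sets $S(J)$ we list explicitly. Prefix minima and suffix maxima show which ends are dirty.

As long as a block of two or more positions has a dirty end, replace it by its children, using linear-time selection. The set of dirty levels does not depend on the shift. Hence the expected extra time is $O(\sum_qn^{1-\beta}2^{-q}2^q)=O(n)$.

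Now merge single positions that are separated by dirty levels. The merged blocks contain at most $2n^{1-\beta}$ positions, and all blocks have clean ends. Define $M$ as $g_0$ plus one term for each block:

- A merged block contributes the ordered weighted sum of its own functions with its own weights.
- Any other block contributes $\sum\lambda_{\pi(i)}g_i$ for an arbitrary assignment $\pi$ of its positions to its indices. Here $g_i$ is replaced by $\ell_i$ if the two agree on $F$.

Then $M\le f$ everywhere. On $F$, the function $f-g_0$ is the sum of the ordered weighted sums of the blocks, since their ends are clean. An unmerged block is a node outside every $T_a$. So, for a convex combination $y=\sum_a\alpha_av_a$,

$$f(y)-M(y)\le\sum_{J\text{ unmerged}}|J|\sum_a\alpha_a\rho_a(J)\le n\sum_a\alpha_a\tau_a.\tag{4}$$

The *answer* consists of the value $\mu$, the minimizer $y$ and the halfspace $G$ given by Lemma 3. It takes $O(W+p)$ expected time, and

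$$G\cap F=\emptyset,\qquad G\supseteq\{x\in Q:f(x)<\mu\}.\tag{5}$$

If $\mu<\infty$, write $y=\sum_a\alpha_av_a$ and choose $a$ to maximize $\alpha_a\tau_a$. The answer is *exact* if this maximum is zero, in which case $f(y)=\mu$. An answer with $\mu=\infty$ is also called exact.

An inexact answer proposes new fingers. Using (3), choose integers $0\le n_i'\le n_i$ with sum $W$. Move each $b_i$ by $n_i'$ edges along $P_i$; this part of the path is known from the block containing $i$. Record the height of the new node and one of its positions.

An answer is *misleading* if it is inexact and $\mu\le f^*$.

### 2.4. Measuring the progress of the fingers

Put $\delta_i=\lceil\log_2(1+|k_i-\pi^*(i)|)\rceil$, and define the potential

$$\Phi=\sum_i\big(2\max(q_i,\delta_i)-q_i\big),\qquad0\le\Phi\le2n(\eta+1).$$

**Lemma 4.** *Fix the fingers and a query. There is a random variable $Z\ge0$, depending on the shift, with $\mathbb EZ=O(n)$ independently of $W$, such that the potential $\Phi'$ of the proposed fingers satisfies*

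$$\Phi'\le\Phi+W+Z,$$

*and, if the answer is misleading,*

$$\Phi'\le\Phi-W+Z.$$

The proof uses the following estimate. Put $\kappa=(d+1)2^d$. Call $\tau>0$ *admissible for $a$* if some convex combination $y=\sum_b\alpha_bv_b$ has $\alpha_a>0$ and

$$E(g(y),\pi^*)\le\kappa n\alpha_a\tau.$$

Let $L^*(I)$ be the number of indices $i$ for which exactly one of $\sigma(i)$ and $\pi^*(i)$ lies in $I$.

**Lemma 5.** *Let $\tau$ be admissible for $a$ and independent of the shift. The sum of $L^*(I)$ over the nodes $I$ whose parent has $\rho_a\ge\tau$ has expectation $O(n)$.*

**Proof.** Let $\chi_k$ count the indices with $\sigma(i)\le k<\pi^*(i)$. The same number satisfy $\pi^*(i)\le k<\sigma(i)$. Also $\chi_0=\chi_n=0$ and $|\chi_{k+1}-\chi_k|\le1$.

Partition the positions greedily into intervals $J=(k_1,k_2]$. Starting from a clean level $k_1$, let $k_2$ be the first clean level with $\rho_a((k_1,k_2])\ge\tau$, or $n$ if there is none. Put $Y_J=\max_{k_1\le k\le k_2}\chi_k$. We claim that

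$$\sum_JY_J\le(\kappa+3)n.\tag{6}$$

For the first and last intervals, $Y_J\le|J|$. Consider any other $J$, and let $\Delta$ be the second factor in $\rho_a(J)$. Take $y$ from the definition of admissibility. Since $k_1$ and $k_2$ are clean, $\sigma(i)\le k_1$ and $\sigma(j)>k_2$ imply

$$g_i(y)-g_j(y)\ge\sum_b\alpha_b\big(\ell_i(v_b)-g_j(v_b)\big)\ge\alpha_a\Delta.$$

Let $k_1<k<k_2$. At least $\chi_{k_1}-|J|$ such indices $i$ have $\pi^*(i)>k$. At least $\chi_{k_2}-|J|\ge\chi_{k_1}-2|J|$ such indices $j$ have $\pi^*(j)\le k$. Exchanging them in pairs shows that

$$\Theta_k(g(y))-\sum_{\pi^*(i)\le k}g_i(y)\ge(\chi_{k_1}-2|J|)_+\,\alpha_a\Delta.$$

By (1), the levels inside $J$ contribute at least $(\chi_{k_1}-2|J|)_+\alpha_a\tau$ to $E(g(y),\pi^*)$. The quantities $(\chi_{k_1}-2|J|)_+$ of these intervals therefore sum to at most $\kappa n$. Since $Y_J\le\chi_{k_1}+|J|$, we obtain (6).

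A node $I$ of height $q$ with ends $k,k'$ satisfies

$$L^*(I)\le2\min(2^q,\chi_k)+2\min(2^q,\chi_{k'}).$$

Charge these two terms to $k$ and $k'$. Nothing is charged to $0$ or $n$. Any other level is an end of two nodes of height $q\le\eta$ with probability $2^{-q}$. Its expected charge from that height is thus at most $4\min(1,\chi_k/2^q)$. All dirty levels together receive $O(n^{1-\beta}\log n)$.

For $J=(k_1,k_2]$, let $k_0$ be the last clean level before $k_2$. The interval $(k_1,k_0]$ is empty or has priority less than $\tau$. For $k_1\le k\le k_0$ put $s_k=\min(k-k_1,k_0-k)$. If $2^{q+1}\le s_k$, the parent of a node of height $q$ with end $k$ lies inside $(k_1,k_0]$, so the node is not counted. Hence the expected charge to $k$ is

$$O\big(1+\log(1+Y_J/(1+s_k))\big).$$

Each value of $s_k$ occurs at most twice in $J$, and

$$\sum_{s=0}^{|J|}\log_2\Big(1+\frac{Y_J}{1+s}\Big)=\log_2\binom{Y_J+|J|+1}{Y_J}\le Y_J+|J|+1.$$

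Summing over $J$ and using (6) completes the proof. □

**Proof of Lemma 4.** Let $t_i$ be the height of the lowest node containing both $k_i$ and $\pi^*(i)$. The tree distance from $b_i$ to the leaf $\pi^*(i)$ is $D_i=2\max(q_i,t_i)-q_i$. We have $t_i\ge\delta_i$ and $\Pr(t_i>q)\le2^{\delta_i-q}$, so $\mathbb E(t_i-\delta_i)\le2$. With $Z_0=2\sum_i(t_i-\delta_i)$,

$$\Phi\le\sum_iD_i\le\Phi+Z_0,\qquad\mathbb EZ_0\le4n.$$

The left inequality also holds for the new fingers and their distances $D_i'$. The fingers make $W$ moves in all, which gives the first assertion for any $Z\ge Z_0$.

Let $a$ be the index chosen by the answer. Let $P_i^*$ be the path between the leaves $\sigma(i)$ and $\pi^*(i)$, and let $n_i^*$ count its edges with upper end in $T_a$. The edges of $P_i$ outside $P_i^*$ form an initial segment of $P_i$ that leads towards $\pi^*(i)$. Its length is at least $n_i-n_i^*$. Thus $D_i'\le D_i-n_i'+2n_i^*$, and

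$$\Phi'\le\Phi+Z_0-W+2\sum_in_i^*.$$

For each $b$, let $\tau_b^*$ be the smallest value admissible for $b$ among the priorities $\rho_b(J)$ of all intervals. It does not depend on the shift. Let $Z_b$ be the sum in Lemma 5 for $b$ and $\tau_b^*$, or zero if no such value exists.

If the answer is misleading, Lemma 1 and (4) give

$$E(g(y),\pi^*)\le(d+1)(f(y)-M(y))\le\kappa n\alpha_a\tau_a.$$

So $\tau_a$ is admissible, and $\tau_a\ge\tau_a^*$. Consequently $\sum_in_i^*\le Z_a$. Take $Z=Z_0+2\sum_bZ_b$. □

## 3. The search

The algorithm maintains a convex region $P$. Initially $P$ is a simplex $C_0\supseteq Q$. Some answers are *accepted*, and $P$ is then intersected with their halfspaces. To *exclude* a set is to make $P$ disjoint from it. Only $O(\log n)$ answers will be accepted in all.

### 3.1. Excluding many polytopes at once

Consider $m\le n^\beta$ polytopes, called *targets*, each with $O(1)$ vertices. A *rule* for them takes any weighted subfamily and returns, in $O(n)$ expected time, a free polytope $F$ with at most $2^d$ vertices. It must have the following property, for a constant $\gamma_0>0$: whenever a convex set $G$ misses $F$, the set $P\cap G$ misses targets carrying at least a fraction $\gamma_0$ of the weight.

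**Lemma 6.** *Fix $\varepsilon>0$. Given a rule, all targets can be excluded in $O((n+p)\log n)$ expected time by accepting $O(\log n)$ answers. With probability at least $1-\varepsilon$, none of the accepted answers is misleading.*

**Proof.** Give each target weight one, and run $T=3\eta$ phases. The region $P$ stays fixed until the end. All queries have budget $W=Cn$, for a constant $C$ chosen below.

A target *survives* in a phase while it meets the intersection of $P$ with the halfspaces of that phase. Apply the rule to the survivors and query the resulting polytope. Repeat until the survivors carry at most $2^{-8}$ of the total weight. By (5), this takes a constant number of queries, independent of $C$. Then multiply the weights of the survivors by $2^8$.

The total weight at most doubles in a phase. A target that survives $t$ phases therefore satisfies $2^{8t}\le m2^T\le2^{4\eta}$, so $t\le\eta/2$.

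Rank the answers by $\mu$, placing an inexact answer below an exact one of the same value. Exact answers have $\mu\ge f^*$, so misleading answers rank below all others. All queries of a phase use the same fingers. At its end, adopt the fingers proposed by its lowest answer, if that answer is inexact.

Call a phase *bad* if it contains a misleading answer, and *good* otherwise. The lowest answer of a bad phase is misleading. By Lemma 4,

$$W(T_{\rm bad}-T_{\rm good})\le2n(\eta+1)+\sum Z,$$

where the sum extends over all queries. The right side has expectation $O(nT)$, with a constant independent of $C$. For large $C$, Markov's inequality bounds it by $WT/3$ with probability at least $1-\varepsilon$. In that event at least $T/3=\eta$ phases are good.

Rank the phases by their lowest answers, and accept all answers of the $\eta$ highest phases. In the above event these phases are all good. No target survives all of them, so every target is excluded. □

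We call one application of Lemma 6 a *batch*.

### 3.2. Finding a center for small polytopes

For points, a rule is provided by a centerpoint. For segments there is an obstacle, since lines in space have no weak $\varepsilon$-nets with respect to convex sets [8]. We therefore restrict the targets. A polytope $A$ with $O(1)$ vertices is *small* if

$$|h(x)-h(z)|\le n^{-3}|h(z)|\qquad\text{for all }x,z\in A\text{ and }h\in H.$$

Every point is small.

We use the following theorem [3,12]. Suppose that nonzero vectors in a $k$-dimensional space carry positive weights $\omega_i$, and that every proper nonzero subspace $U$ carries less than the fraction $\dim U/k$ of the weight. Then there is an inner product for which the normalized vectors $u_i$ satisfy $\sum_i\omega_i(u_i\cdot\xi)^2=\frac1k\sum_i\omega_i$ for every unit vector $\xi$.

**Lemma 7.** *There is a constant $\gamma_1>0$, depending only on $d$, such that every family of at most $n^{\gamma_1}$ small polytopes has a rule.*

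**Proof.** Let $A_1,\dots,A_m$ have total weight one, and put $D=d+1$. Write $\hat x=(1,x)\in\mathbb R^D$, and let $z_i=\hat x$ for some vertex $x$ of $A_i$.

We first find linearly independent vectors $e_1,\dots,e_k$, each a positive multiple of some $z_i$, and index sets $J_1,\dots,J_k$, each of weight at least a constant $\gamma_0$. We require that every $i\in J_a$ have a factor $s_i>0$ with

$$s_iz_i=e_a+\sum_{b\ne a}\xi_{ib}e_b,\qquad|\xi_{ib}|\le\frac1{6D}.\tag{7}$$

To prove existence, take a subspace of least dimension $k$ among those maximizing the ratio of weight to dimension. This ratio is at least $1/D$. Apply the theorem above to the $z_i$ in that subspace. For every unit vector $\xi$ in it, the vectors with $(u_i\cdot\xi)^2\ge1/(2D)$ have weight at least $1/(2D)$.

Partition the unit sphere into $O(1)$ parts of sufficiently small constant diameter. For $a=1,\dots,k$, choose $\xi$ orthogonal to $e_1,\dots,e_{a-1}$. Among the vectors just described, let $J_a$ index those in the heaviest part, and let $e_a$ be one of them. The resulting basis has determinant at least $(2D)^{-k/2}$ in absolute value. Hence (7) holds if the diameter is small enough.

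Such a system can be computed in $m^{O(1)}$ operations. Try all independent tuples of the $z_i$. For each tuple, the conditions (7) are $O(m)$ linear inequalities in the $k$ scale factors of the $e_a$. Test one point in each face of their arrangement, and keep the system whose lightest $J_a$ is heaviest.

Next consider the vectors $s_i(\hat x-z_i)$, where $i\in\bigcup_aJ_a$ and $x$ is a vertex of $A_i$. Their first coordinates are zero. Choose among them a basis of their span with maximum volume. Let $K$ be the set of combinations of this basis with coefficients in $[-1,1]$. By Cramer's rule, $K$ contains all these vectors.

Draw $\zeta_1,\dots,\zeta_k$ independently and uniformly from $\{1+j/n^3:0\le j<n^3\}$, and put $z=\sum_a\zeta_ae_a$. The set $z+3DK$ has a constant positive first coordinate. Dividing by that coordinate gives a parallelotope $F\subseteq\mathbb R^d$ with at most $2^d$ vertices.

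Suppose that a convex set $G$ contains, for every $a$, a point $x_a\in A_{i_a}$ with $i_a\in J_a$. By (7), $z=\sum_a\alpha_as_{i_a}z_{i_a}$ with $0<\alpha_a<3$. Therefore

$$\sum_a\alpha_as_{i_a}\hat x_a\in z+3DK,$$

so a convex combination of the $x_a$ lies in $F\cap G$. Thus, if $G$ misses $F$, it misses every target indexed by some one $J_a$.

It remains to make $F$ free. Extend $h\in H$ linearly to $\mathbb R^D$, and put $\|h\|=\max_a|h(e_a)|$. By smallness and (7), $|h|\le6D^2n^{-3}\|h\|$ on $3DK$. If $h$ crosses $F$, then $\|h\|>0$ and $|h(z)|\le6D^2n^{-3}\|h\|$. This has probability $O(n^{-3})$. Since $|H|=O(n^2)$, the polytope $F$ is free with probability $1-O(1/n)$. We test this by Lemma 2 and redraw if necessary. □

### 3.3. Excluding simplices

Let $\nu=\lceil n^\gamma\rceil$, where $\gamma>0$ is a small constant. We define two procedures, each acting on a whole family of $j$-dimensional simplices.

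- $\mathrm{Refine}_j$ replaces each simplex $C$ by a free subsimplex containing $P\cap C$, or discards $C$ if $P\cap C=\emptyset$.
- $\mathrm{Exclude}_j$ excludes all simplices of the family.

The procedure $\mathrm{Exclude}_0$ is one batch, by Lemmas 6 and 7.

*Refining.* For each $C$ that is not free, draw $\nu$ members of $H$ crossing it. Triangulate their arrangement in $C$ into $\nu^{O(1)}$ simplices. Apply $\mathrm{Exclude}_{j-1}$ once, to the facets of all these simplices for the whole family. The convex set $P\cap C$ is now empty or lies in one of the simplices, which replaces $C$.

The new simplex is crossed by no sampled function, and there are only $n^{O(1)}$ possible sets of crossing functions. By the union bound, with high probability the number of members of $H$ that cross it has dropped by a factor $\Omega(\nu/\log n)$. After $O(1/\gamma)$ rounds all remaining simplices are free.

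*Bit lengths in case (b).* There will be a constant number of stages, a stage being a batch or the construction of its targets. The polytopes and halfspaces of a stage are given by formulas of constant size. Their ingredients are input numbers, sums of $O(n)$ products of input numbers, integers of $O(\log n)$ bits, the powers of two introduced below, and the numbers of earlier stages. For the halfspaces, note that the final $\mu$ in Lemma 3 is the value of a linear program in $d+1$ variables. Hence the numbers defining stage $t$ have at most $C_2^tn^{c+1}$ bits, for a constant $C_2$. For large $n$ this is less than $n^{c+2}$.

The vertices of the optimal set satisfy such a bound as well. So, if the optimal set lies in an open halfspace $\varphi<0$ of the current stage, it also lies in $\varphi\le-2^{-b}$, where $b$ is a suitable constant multiple of the current bit bound. We replace each accepted open halfspace by this closed one. Thus $P$ is closed in case (b). Powers of two are computed by repeated squaring.

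*Excluding in case (b).* Let $j\ge1$. Apply $\mathrm{Refine}_j$, and then exclude the facets of all resulting simplices. For such a simplex $C$, the polytope $P\cap C$ misses the boundary of $C$. Its barycentric coordinates in $C$ are therefore at least $2^{-b}$, where $b<n^{c+2}$ is again a constant multiple of the current bit bound.

Let $\Gamma$ consist of $1$ and the numbers

$$(1+u/n^4)2^{-e},\qquad0\le u<n^4,\quad1\le e\le b,$$

with $u$ and $e$ integers. It has fewer than $n^{c+7}$ elements, and consecutive elements have ratio at most $1+n^{-4}$.

For each barycentric coordinate perform a $\nu$-ary search in $\Gamma$. In one round take $\nu$ evenly spaced elements of the remaining part of $\Gamma$, and exclude the corresponding sections of $C$. These are $(j-1)$-dimensional simplices, and one call of $\mathrm{Exclude}_{j-1}$ handles the whole family. Afterwards $P\cap C$ lies between two consecutive sections.

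After $O(1/\gamma)$ rounds, $P\cap C$ lies in a polytope $A\subseteq C$ on which each barycentric coordinate varies by a factor of at most $1+n^{-4}$. Since $C$ is free, the values of any $h\in H$ at its vertices are all nonnegative or all nonpositive. It follows that $A$ is small. One more batch excludes all the polytopes $A$, and with them the simplices.

*Real data in the plane.* The procedures $\mathrm{Exclude}_0$ and $\mathrm{Refine}_1$ use no bound on the data. To implement a round of $\mathrm{Refine}_2$ for a single triangle $C$, it suffices to make $P\cap C$ miss a given set of $\nu^{O(1)}$ lines.

Suppose first that $P\cap C$ lies in a convex region across which the lines run in a linear order, without meeting. Apply $\mathrm{Refine}_1$ to their intersections with $C$, and take the undiscarded intersections as targets. The rule returns the free segment of the weighted median line. If $G$ misses this segment, then $P\cap C\cap G$ lies on one side of that line, and misses at least half of the weight. So one further batch excludes all the targets.

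For arbitrary lines, apply this first to the vertical ones together with the vertical lines through all intersection points. Then $P\cap C$ lies in an open vertical slab in which the remaining lines are linearly ordered. Apply it once more to those lines.

### 3.4. Solving the problem

**Proof of Theorem 1.** Choose $H$, and apply $\mathrm{Refine}_d$ to $C_0$. The recursion has depth $d$, and each call makes a constant number of further calls. Hence there is a constant number of batches, and we choose $\varepsilon$ in Lemma 6 accordingly.

Each step down in dimension multiplies the size of a family by $\nu^{O(1)}$. We may therefore choose $\gamma$ so that all families satisfy the size bounds of Lemmas 6 and 7, and all calls to Lemma 2(ii) take $O(n\log n)$ time together.

Unless $P$ has become empty, we obtain a free simplex $C\supseteq P$. Query $C$ with a budget $W=O(n\log n)$ large enough to open every node. This is possible by (2), since each path $P_i$ has $O(\log n)$ edges. All $\tau_a$ are zero, so the answer is exact.

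Let $\bar x$ be the best point returned by any exact answer during the run, accepted or not. Output $\bar x$ and $f(\bar x)$ if

$$f(\bar x)\le\mu\quad\text{for every accepted answer}.\tag{8}$$

Start again if (8) fails, if there is no such point, or if the run exceeds a suitable constant multiple of $(n+p)\log n$ operations.

The output is always optimal. Indeed, suppose that (8) holds and $f(\bar x)>f^*$. By (5), whose validity does not depend on any random event, the optimal set lies in every accepted halfspace, and hence in $C$. The last answer then has value $f^*$, contrary to the choice of $\bar x$.

Finally, with probability at least $1/2$ the run finishes in time and accepts no misleading answer. Every accepted answer then has $\mu\ge f^*$. If one of them has $\mu=f^*$, it is exact and supplies an optimal point. Otherwise the optimal set lies in $C$, and the last query supplies one. In either case (8) holds. The expected number of runs is at most two. □

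## 4. Related problems and extensions

In the *rectilinear ordered median problem* we are given points $v^1,\dots,v^n\in\mathbb R^d$ with nonnegative weights $w_i$, and $g_i(x)=w_i\|x-v^i\|_1$. Each $g_i$ has at most $2^d$ pieces. Some optimal location lies in the bounding box of the points, which we take as $Q$. The same is true for the $l_\infty$ norm.

**Corollary 1.** *For nonnegative nonincreasing $\lambda$, the ordered median problem with the $l_1$ or $l_\infty$ norm can be solved in $O(n\log n)$ expected operations. This holds for real data on the line and in the plane, and for rational data of polynomial bit length in every fixed dimension.*

If all $g_i$ are affine, the weights need only be nonincreasing, since we can subtract $\lambda_n$ from each and add $\lambda_n\sum_ig_i$ to $g_0$. If the data have polynomial bit length and an unconstrained minimum exists, it is attained in a box of polynomial bit length. Thus Jaeckel's rank estimator [14] can be computed exactly in $O(n\log n)$ expected operations, for a fixed number of regressors, monotone scores, and rational data and scores of polynomial bit length.

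Standard degree and counting arguments show that the order $n\log n$ cannot be improved.

**Theorem 2.** *In the algebraic computation tree model, a Las Vegas algorithm needs $\Omega(n\log n)$ expected operations for each of the following tasks:*

*(a) finding a minimizer of $f$ when $d=1$, $p=2$ and the data are real;*

*(b) finding the optimal value of the rectilinear ordered median problem on the line, when the data are integers of $O(n^2)$ bits.*

**Proof.** It suffices to bound the expected depth of a correct deterministic tree on a random input. Up to depth $t$ a tree has $O(3^t)$ nodes, and they compute rational functions of degree at most $2^t$. Let $\lambda_k=n+1-k$.

(a) Take $Q=[0,1]$, $g_0(x)=-x$ and $g_i(x)=u_ix$. Then $f(x)=x(\Lambda(u)-1)$. The minimizer jumps from $1$ to $0$ across each of the $n!$ facets $\langle\pi,u\rangle=1$ of the polyhedron $\{u:\Lambda(u)\le1\}$.

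Choose a facet uniformly, and choose $u$ on it from a distribution with a density. Almost surely the path of $u$ tests a nonzero rational function that vanishes on the hyperplane of this facet. Otherwise a neighborhood of $u$ would follow the same path, and the output would be continuous there. The tests up to depth $t$ account for only $O(6^t)$ hyperplanes, so the expected depth is $\Omega(\log n!)$.

(b) Place points of weight one at positive integers $u_1,\dots,u_n$. Add two points at $\pm1$ with a sufficiently large common weight, and use the ordered weights $n+2,n+1,\dots,1$. The optimal location is $0$, and the optimal value is a constant plus $\Lambda(u)$.

Choose $\pi$ uniformly. Choose the $u_i$ independently and uniformly from disjoint ranges of $2^{n^2}$ integers, ordered according to $\pi$. The output of a leaf is identically equal to the correct linear expression for at most one $\pi$. For any other $\pi$, the Schwartz–Zippel bound shows that it is correct with probability at most $2^{t+1-n^2}$. So the tree finishes within depth $t$ with probability

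$$O\big(3^t(1/n!+2^{t+1-n^2})\big),$$

which tends to zero for $t=\lfloor\frac12\log_2n!\rfloor$. □

We have not proved the $O(n\log n)$ bound for arbitrary real data when $d\ge3$. The bit length is needed only to make the targets small in Section 3.3, and we do not know how to avoid that step. Nor do we know a deterministic algorithm with the same bound. The constants in Theorem 1 grow rapidly with $d$, and we have made no attempt to reduce them.

## References

[1] N. Alon, S. Moran, S. Moran, Sorting from counterexamples, arXiv:2608.21579, 2026.

[2] X. Bai, C. Coester, Sorting with predictions, in: Advances in Neural Information Processing Systems 36, 2023.

[3] F. Barthe, On a reverse form of the Brascamp–Lieb inequality, Invent. Math. 134 (1998) 335–361.

[4] K.E. Batcher, Sorting networks and their applications, in: Proc. AFIPS Spring Joint Computer Conference, 1968, pp. 307–314.

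[5] M.A. Bender, M. Farach-Colton, The LCA problem revisited, in: Proc. LATIN 2000, pp. 88–94.

[6] M. Černý, M. Rada, J. Antoch, M. Hladík, A class of optimization problems motivated by rank estimators in robust regression, arXiv:1910.05826, 2019.

[7] B. Chazelle, Cutting hyperplanes for divide-and-conquer, Discrete Comput. Geom. 9 (1993) 145–158.

[8] O. Cheong, X. Goaoc, A.F. Holmsen, No weak ε-nets for lines and convex sets in space, arXiv:2202.02719, 2022.

[9] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995) 488–499.

[10] E. Cohen, N. Megiddo, Maximizing concave functions in fixed dimension, in: P.M. Pardalos (Ed.), Complexity in Numerical Optimization, World Scientific, Singapore, 1993, pp. 74–87.

[11] R. Cole, J.S. Salowe, W.L. Steiger, E. Szemerédi, An optimal-time algorithm for slope selection, SIAM J. Comput. 18 (1989) 792–810.

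[12] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. System Sci. 65 (2002) 612–625.

[13] G.N. Frederickson, An optimal algorithm for selection in a min-heap, Inform. and Comput. 104 (1993) 197–214.

[14] L.A. Jaeckel, Estimating regression coefficients by minimizing the dispersion of the residuals, Ann. Math. Statist. 43 (1972) 1449–1458.

[15] J. Kalcsics, S. Nickel, J. Puerto, A. Tamir, Algorithmic results for ordered median problems, Oper. Res. Lett. 30 (2002) 149–158.

[16] J. Matoušek, Randomized optimal algorithm for slope selection, Inform. Process. Lett. 39 (1991) 183–187.

[17] J. Matoušek, Efficient partition trees, Discrete Comput. Geom. 8 (1992) 315–334.

[18] N. Megiddo, Linear programming in linear time when the dimension is fixed, J. ACM 31 (1984) 114–127.

[19] W. Ogryczak, A. Tamir, Minimizing the sum of the k largest functions in linear time, Inform. Process. Lett. 85 (2003) 117–122.

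[20] R.L. Rivest, A.R. Meyer, D.J. Kleitman, K. Winklmann, J. Spencer, Coping with errors in binary search procedures, J. Comput. System Sci. 20 (1980) 396–404.

[21] R.R. Yager, On ordered weighted averaging aggregation operators in multicriteria decision making, IEEE Trans. Systems Man Cybernet. 18 (1988) 183–190.
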